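# A subquadratic linearization for Koopmans–Beckmann quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linearizations of the quadratic assignment problem (QAP) due to Kaufman and Broeckx and to Xia and Yuan have $\Theta(n^2)$ variables and constraints. We show that this order is not optimal. For the Koopmans–Beckmann QAP with arbitrary real matrices, we construct an exact mixed integer linear program with $O(n^{1.897})$ variables and constraints in total. Only $n\lceil\log_2 n\rceil$ of its variables are binary. A second version keeps the assignment variables as its only integer variables and adds $O(n^{1.897})$ continuous variables and constraints. For nonnegative data, and with $n$ cuts computed by linear programming, its continuous relaxation gives a bound at least as large as the Adams–Johnson, Xia–Yuan and Gilmore–Lawler bounds. We also show that dominating the Xia–Yuan relaxation at every fractional point can require $n^2/16$ added constraints. The reduction in size is asymptotic.

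**Keywords:** quadratic assignment problem, linearization, mixed integer linear program, linear code, sorting network

## 1 Introduction

The quadratic assignment problem (QAP) asks for the cheapest way to place $n$ interacting facilities at $n$ locations; see [6] for a survey. Given a flow matrix $A=(a_{ik})$ and a distance matrix $B=(b_{jl})$ of order $n\ge2$, the problem of Koopmans and Beckmann [16] is

$$
QAP(A,B)=\min_{X\in\Pi_n} f(X),\qquad f(X)=\sum_{i,j,k,l}a_{ik}b_{jl}x_{ij}x_{kl}. \tag{1.1}
$$

Here $\Pi_n$ is the set of permutation matrices. We identify $X\in\Pi_n$ with the permutation $\pi$ of $[n]=\{1,\dots,n\}$ for which $x_{i\pi(i)}=1$. The convex hull of $\Pi_n$, the set of doubly stochastic matrices, is denoted by $D_n$.

The problem is NP-hard [19]. A classical approach is to rewrite it as a mixed integer linear program (MILP). As in [20], the *size* of such a linearization is its number of variables and constraints, not its number of nonzero coefficients. Kaufman and Broeckx [15] reached size $\Theta(n^2)$. Xia and Yuan [20] gave a linearization of the same size whose continuous relaxation improves the Gilmore–Lawler bound [9, 17]. Later compact models, such as [12], also have at least $n^2$ variables. Sorting networks give nearly linear descriptions of the permutahedron [11] and of permutation constraints [8], but these do not linearize the objective (1.1). We know of no published linearization of size $o(n^2)$ for general $A$ and $B$.

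Throughout the paper,

$$
\delta=\frac{2-\log_2 3}{4}=0.1037\ldots \tag{1.2}
$$

Our main result, Theorem 4.1, gives for every fixed $\varepsilon>0$ and all real $A,B$ an exact linearization of size $O(n^{2-\delta+\varepsilon})$, and hence one of size $O(n^{1.897})$. The idea is to write every permutation matrix as $X=R-E$, where $R$ has low rank and $E$ is supported on a sparse set that does not depend on $X$. The terms of $f$ containing $R$ need only a few matrix–vector products. The remaining term needs one product for each position of the sparse set.

The plan of the paper is the following. Section 2 recalls two known linearizations. Section 3 establishes the decomposition, and Section 4 turns it into a linearization. Section 5 compares the resulting lower bound with the earlier ones for nonnegative data. Section 6 concludes.

## 2 The known linearizations

The following assumption is used only in this section and in Section 5. It can be arranged by adding constants to the entries of $A$ and $B$, which changes $f$ by a constant on $\Pi_n$.

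**Assumption 2.1.** *All entries of $A$ and $B$ are nonnegative.*

### 2.1 *The Adams–Johnson linearization*

Adams and Johnson [2] use a variable $y_{ijkl}$ for each product $x_{ij}x_{kl}$ with $k\ne i$ and $l\ne j$:

$$
\begin{aligned}
\min\quad&\sum_{i,j}\Big(a_{ii}b_{jj}x_{ij}+\sum_{k\ne i,\,l\ne j}a_{ik}b_{jl}y_{ijkl}\Big)\\
s.t.\quad&\sum_{k\ne i}y_{ijkl}=x_{ij}\ \ (l\neq j),\qquad \sum_{l\ne j}y_{ijkl}=x_{ij}\ \ (k\neq i),\\
&y_{ijkl}=y_{klij}\ge0,\qquad X\in\Pi_n .
\end{aligned}\tag{2.1}
$$

For $X\in\Pi_n$ the constraints force $y_{ijkl}=x_{ij}x_{kl}$. The size is $\Theta(n^4)$. Replacing $\Pi_n$ by $D_n$ gives the relaxation $RAJ(A,B)$. We use the same symbol for a program and for its optimal value.

### 2.2 *The Xia–Yuan linearization*

Put $g_{ij}(X)=\sum_{k\ne i,\,l\ne j}a_{ik}b_{jl}x_{kl}$ and

$$
l_{ij}=\min\{g_{ij}(X):X\in\Pi_n,\ x_{ij}=1\},\qquad u_{ij}=\max\{g_{ij}(X):X\in\Pi_n\}.
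$$

Under Assumption 2.1 these are the minimal and maximal scalar products of the off-diagonal parts of row $i$ of $A$ and row $j$ of $B$. The model called $XYL2$ in [20] is

$$
\begin{aligned}
\min\quad&\sum_{i,j}(y_{ij}+a_{ii}b_{jj}x_{ij})\\
s.t.\quad&y_{ij}\ge l_{ij}x_{ij},\qquad y_{ij}\ge g_{ij}(X)-u_{ij}(1-x_{ij}),\qquad X\in\Pi_n .
\end{aligned}\tag{2.2}
$$

We write $RXYL(A,B)$ for its relaxation to $D_n$. The Gilmore–Lawler bound is

$$
GLB(A,B)=\min_{X\in D_n}\sum_{i,j}(l_{ij}+a_{ii}b_{jj})x_{ij}.
$$

**Theorem 2.1** (Xia and Yuan [20]). *Under Assumption 2.1, program (2.2) has value $QAP(A,B)$, and $RXYL(A,B)\ge GLB(A,B)$. The inequality is strict if $GLB(A,B)<QAP(A,B)$ and $GLB(A,B)$ has a unique optimal solution.*

## 3 A decomposition of permutation matrices

We look for a sparse set $S\subseteq[n]\times[n]$ with the following property. For every $\pi$, the rows can be coloured with few colours so that $(i,\pi(i'))\in S$ whenever two distinct rows $i,i'$ have the same colour. Such colourings go back to Pudlák, Rödl and Sgall [18], who obtained a saving of nearly logarithmic order in communication complexity. We need to save a power of $n$.

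Let $V=\mathbb F_2^m$ and $N=2^m$, and let $|T|$ be the Hamming weight of $T\in V$. For a linear subspace $C\subseteq V$ define

$$
\theta(C)=\sum_{T\in C\setminus\{0\}}2^{-|T|}.
$$

**Lemma 3.1.** *For $0\le d\le m$ one can find, in time polynomial in $N$, a subspace $C$ of dimension $d$ with $\theta(C)\le2^{d+1}N^{-4\delta}$.*

**Proof** Start from $\{0\}$. A subspace of dimension $e<m$ has $2^{m-e}-1\ge2^{m-e-1}$ cosets other than itself. Since $\sum_{T\in V}2^{-|T|}=(3/2)^m$, the sum of $2^{-|T|}$ over one of these cosets is at most $2^{e+1}(3/4)^m$. Adjoin that coset. After $d$ steps we have $\theta(C)\le2^{d+1}(3/4)^m$, and $(3/4)^m=N^{-4\delta}$ by (1.2). ■

For $T\in C$, let $\sigma_T$ be the map on $V\times V$ that exchanges the coordinates $v_t$ and $w_t$ of a pair $(v,w)$ for every $t$ with $T_t=1$. Since $\sigma_T\sigma_{T'}=\sigma_{T+T'}$, this is an action of the group $C$. Put

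$$
Z_T=\{(v,w): v_t=w_t\text{ whenever }T_t=1\},\qquad Z=\bigcup_{T\in C\setminus\{0\}}Z_T .
$$

**Lemma 3.2.** *Let $C$ have dimension $d$.*

1. *For each $w\in V$, at most $\theta(C)N$ vectors $v$ satisfy $(v,w)\in Z$.*
2. *The action has $(1+\theta(C))N^2/2^d$ orbits.*
3. *If $(v,w)$ and $(v',w')$ are distinct points of one orbit, then $(v,w')\in Z$.*

**Proof** For fixed $w$, exactly $N2^{-|T|}$ vectors $v$ satisfy $(v,w)\in Z_T$. This proves 1. The fixed points of $\sigma_T$ form the set $Z_T$, so Burnside's lemma gives 2. In 3 we have $(v',w')=\sigma_T(v,w)$ for some nonzero $T\in C$, and then $w'_t=v_t$ whenever $T_t=1$. ■

Exchanging coordinates along codewords is an idea of Alon, Moitra and Sudakov [3], who used it to construct large induced matchings. Their exceptional set consists of all pairs at small Hamming distance. Ours consists only of the fixed points, so the weight enumerator $\theta(C)$ takes the place of the minimum distance. With $2^d\approx N^{2\delta}$, both $|Z|$ and the number of orbits are $O(N^{1.793})$. The corresponding exponent in the preprint version of [3] is $1.942$.

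To treat every permutation, we need several labellings of the columns. We take them from the expanders of Guruswami, Umans and Vadhan, with error parameter $1/2$.

**Lemma 3.3** ([13]). *Fix $\alpha>0$. For $2\le\nu\le n$ one can construct, in time polynomial in $n$, maps $h_1,\dots,h_K:[n]\to[H]$ with*

$$
K=O\big((\log n)^{2+2/\alpha}\big),\qquad H\le K^2\nu^{1+\alpha},
$$

*such that $|h_1(J)\cup\dots\cup h_K(J)|\ge K|J|/2$ for every $J\subseteq[n]$ with $|J|\le\nu$.*

We use only the following consequence:

$$
\text{if } |J|\le\nu,\text{ then }|h_\kappa(J)|\ge|J|/2\text{ for some }\kappa. \tag{3.1}
$$

Lemma 3.3 serves only to make the construction deterministic. Indeed, a random map into $[16\nu]$ takes fewer than $|J|/2$ values on $J$ with probability at most $2^{|J|}16^{-|J|/2}=2^{-|J|}$. By the union bound, $\lceil\log_2n\rceil+2$ independent random maps satisfy (3.1) with probability at least $2/3$.

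We now fix the parameters. Let $\alpha>0$ be a constant. The notation $\widetilde O$ hides a power of $\log n$ that may depend on $\alpha$. Take $\nu=\lceil\sqrt n\rceil$ in Lemma 3.3, and let $N=2^m$ be the least power of two with $N\ge\max\{H,\nu\}$. Then

$$
\sqrt n\le N=\widetilde O(n^{(1+\alpha)/2}). \tag{3.2}
$$

Regard the $h_\kappa$ as maps into $V$. Give each row $i$ a label $\lambda(i)\in V$, using no label more than $\nu$ times. Apply Lemma 3.1 with $d=\lceil\delta\log_2n\rceil\le m$. Since $n^\delta\le2^d\le2n^\delta$ and $N^{-4\delta}\le n^{-2\delta}$, we get

$$
\theta(C)\le4n^{-\delta}. \tag{3.3}
$$

Finally, define

$$
S=\{(i,j):(\lambda(i),h_\kappa(j))\in Z\text{ for some }\kappa\}. \tag{3.4}
$$

None of these objects depends on $\pi$, $A$ or $B$. Given $\pi$, we colour the rows as follows.

**Algorithm 3.1.** Initially no row is coloured. For each round $t=1,\dots,\lfloor\log_{3/2}\nu\rfloor+1$, and within the round for $\kappa=1,\dots,K$, perform two steps.

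**Step 1** *Attach to every uncoloured row $i$ the pair $(\lambda(i),h_\kappa(\pi(i)))$.*

**Step 2** *For each pair that occurs, give the smallest uncoloured row with this pair the colour $(t,\kappa,\mathcal O)$, where $\mathcal O$ is the orbit of the pair.*

Let $\Gamma$ be the set of all triples $(t,\kappa,\mathcal O)$. It does not depend on $\pi$.

**Proposition 3.1.** *We have $|S|=\widetilde O(n^{2-\delta+\alpha})$ and $|\Gamma|=\widetilde O(n^{1-\delta+\alpha})$. For every $\pi$, Algorithm 3.1 gives each row $i$ a colour $c(i)\in\Gamma$. If $i\ne i'$ and $c(i)=c(i')$, then $(i,\pi(i'))\in S$.*

**Proof** By part 1 of Lemma 3.2, $|S|\le Kn\cdot\theta(C)N\cdot\nu$. By part 2 and (3.3), there are at most $5N^2n^{-\delta}$ orbits. The two size bounds follow from (3.2) and (3.3).

Fix a label and a round. Let $I$ be the set of rows with this label that are uncoloured at the end of the round. Since $|\pi(I)|=|I|\le\nu$, property (3.1) gives a $\kappa$ with $|h_\kappa(\pi(I))|\ge|I|/2$. When this $\kappa$ was processed, the rows of $I$ carried at least $|I|/2$ distinct pairs. So at least $|I|/2$ rows with this label were coloured at that moment, and none of them belongs to $I$. Thus each round multiplies the number of uncoloured rows with a given label by at most $2/3$. This number is at most $\nu$ at the start, so it is zero at the end.

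Two distinct rows of colour $(t,\kappa,\mathcal O)$ were coloured simultaneously and carried distinct pairs of the orbit $\mathcal O$. Part 3 of Lemma 3.2 gives $(\lambda(i),h_\kappa(\pi(i')))\in Z$, as required. ■

For $\gamma\in\Gamma$, let $\chi_\gamma\in\{0,1\}^n$ be the indicator vector of the rows of colour $\gamma$. Then $\psi_\gamma=X^T\chi_\gamma$ is the indicator vector of their images under $\pi$. Put

$$
R=\sum_{\gamma\in\Gamma}\chi_\gamma\psi_\gamma^T,\qquad E=(e_{ij})=R-X. \tag{3.5}
$$

**Corollary 3.1.** *For every $X\in\Pi_n$, $E$ is a 0–1 matrix that vanishes outside $S$.*

**Proof** The entry $e_{i\pi(i')}$ is $1$ if $i\ne i'$ and $c(i)=c(i')$, and is $0$ otherwise. ■

## 4 A new linearization

In this section $A$ and $B$ are arbitrary real matrices. We begin by substituting (3.5) into the objective.

**Lemma 4.1.** *For every $X\in\Pi_n$,*

$$
f(X)=\sum_{\gamma\in\Gamma}\chi_\gamma^T\big(AXB^T-A^TEB\big)\psi_\gamma+\sum_{(i,j)\in S}e_{ij}\sum_{(k,l)\in S}a_{ik}b_{jl}e_{kl}. \tag{4.1}
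$$

**Proof** Consider the bilinear form

$$
Q(Y,Y')=\sum_{i,j,k,l}a_{ik}b_{jl}y_{ij}y'_{kl}=\langle Y,AY'B^T\rangle=\langle A^TYB,Y'\rangle .
$$

Using $X=R-E$ twice, we obtain

$$
f(X)=Q(R,X)-Q(E,X)=Q(R,X)-Q(E,R)+Q(E,E).
$$

The first two terms equal $\langle R,AXB^T-A^TEB\rangle$, which is the first sum in (4.1). By Corollary 3.1, the last term is the second sum. ■

To express (4.1) by linear constraints, we describe its evaluation as a *switching program*. Such a program has a vector $\xi$ of 0–1 inputs. Each step defines a new quantity $y$ from the inputs and the earlier quantities in one of two ways:

- $y$ is an affine combination of any number of them, with constant real coefficients;
- $y=sy'$ is a product of two of them, where $s\in\{0,1\}$ for every 0–1 input.

The *length* of the program is its number of steps. Negation is the affine step $1-s$ and conjunction is a product, so a Boolean circuit can be simulated with a constant number of steps per gate.

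Introduce one continuous variable for each step. Write each affine step as an equation. Following Glover [10], write each product step as

$$
-Ms\le y\le Ms,\qquad -M(1-s)\le y-y'\le M(1-s), \tag{4.2}
$$

where $M$ is a constant.

**Lemma 4.2.** *Fix a 0–1 input. The resulting linear system has no solution other than the list of values computed by the program. This list is a solution if $|y'|\le M$ in every product step.*

**Proof** For $s\in\{0,1\}$, (4.2) is equivalent to $y=sy'$ together with $|y'|\le M$. Both claims follow by induction on the steps. ■

Our input $\xi$ consists of $n$ binary numbers of $\lceil\log_2n\rceil$ bits each. We say that it *encodes* $\pi$ if its $i$-th number is $\pi(i)-1$ for every $i$. Let $\mu=\max\{1,\max|a_{ik}|,\max|b_{jl}|\}$.

**Proposition 4.1.** *There is a switching program of length $\widetilde O(n^{2-\delta+\alpha})$ with two outputs $z_0$ and $z$ and the following properties. The output $z_0$ equals $1$ if and only if $\xi$ encodes a permutation. In that case $z=f(X)$, and $|y'|\le2n^3\mu^2$ in every product step.*

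**Proof** The program has five parts. The factor $s$ of every product will be an input or the output of a Boolean circuit, so it lies in $\{0,1\}$ for every input.

*(a) Multiplication by $X$ and $X^T$.* Sort the $n$ input numbers with Batcher's network [5], which has $O(n\log^2n)$ comparators. For each comparator, record a bit $s$ that tells whether it exchanges its arguments. Let $z_0$ be the bit that tells whether the sorted list is $0,\dots,n-1$. All this takes $\widetilde O(n)$ Boolean gates. From now on suppose that $\xi$ encodes $\pi$.

The recorded bits can be reused to move a real vector through the network. At each comparator we apply

$$
(y_1,y_2)\mapsto\big(y_1+s(y_2-y_1),\ y_2-s(y_2-y_1)\big),
$$

which takes four steps. A forward pass moves entry $i$ to position $\pi(i)$, so it multiplies by $X^T$. A backward pass multiplies by $X$. Each pass takes $\widetilde O(n)$ steps. Lists of $O(\log n)$-bit strings can be moved in the same way with $\widetilde O(n)$ gates.

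*(b) The colours.* Represent an orbit by its lexicographically smallest element, so that a colour has $O(\log n)$ bits. A backward pass applied to the constant list $h_\kappa(1),\dots,h_\kappa(n)$ produces all the strings $h_\kappa(\pi(i))$.

In one execution of Step 2 of Algorithm 3.1, an uncoloured row receives a colour exactly when no smaller uncoloured row has the same pair. Since the labels are fixed, this needs at most $\nu$ comparisons per row. The representative of the row's orbit is the minimum of $2^d=O(n^\delta)$ strings. There are $\widetilde O(1)$ executions, so $\widetilde O(n^{3/2})$ gates compute all $c(i)$. A forward pass then gives all $c(\pi^{-1}(j))$.

*(c) The entries of $\chi_\gamma$, $\psi_\gamma$ and $E$.* Entry $i$ of $\chi_\gamma$ tests whether $c(i)=\gamma$. Entry $j$ of $\psi_\gamma$ tests whether $c(\pi^{-1}(j))=\gamma$. For $(i,j)\in S$, the bit $e_{ij}$ tests whether $c(i)=c(\pi^{-1}(j))$ and $\pi(i)\ne j$. These tests take $\widetilde O(n|\Gamma|+|S|)$ gates.

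*(d) Multiplication by $E$.* By (3.5), $E=(W-I)X$ with $W=\sum_\gamma\chi_\gamma\chi_\gamma^T$. The matrix $W-I$ replaces each entry of a vector by the sum of the other entries of the same colour.

Sort the colours $c(1),\dots,c(n)$ with a second network and record its exchange bits. Let $s_k=1$ if positions $k-1$ and $k$ of the sorted list have the same colour, and let $s_k=0$ otherwise. To multiply a vector by $W-I$, pass it forward through this network, obtaining $(y_1,\dots,y_n)$, and compute

$$
\begin{aligned}
p_1&=y_1,& p_k&=y_k+s_kp_{k-1}&&(k=2,\dots,n),\\
q_n&=y_n,& q_k&=y_k+s_{k+1}q_{k+1}&&(k=n-1,\dots,1).
\end{aligned}
$$

Equal colours occupy consecutive positions, so $p_k+q_k-2y_k$ is the required sum for position $k$. A backward pass restores the original order. Together with (a), this multiplies a vector by $E$ in $\widetilde O(n)$ steps.

*(e) The objective.* Multiplying a vector by a constant $n\times n$ matrix takes $n$ affine steps. By (a) and (d), the vector $(AXB^T-A^TEB)\psi_\gamma$ can therefore be computed in $\widetilde O(n)$ steps. Its scalar product with the 0–1 vector $\chi_\gamma$ takes $n+1$ more. So the first sum in (4.1) costs $\widetilde O(n|\Gamma|)$ steps. Each term of the second sum costs one affine step and one product. A last affine step gives $z=f(X)$.

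The total length is $\widetilde O(n^{3/2}+n|\Gamma|+|S|)$, which is $\widetilde O(n^{2-\delta+\alpha})$ by Proposition 3.1.

It remains to bound the factors $y'$ in absolute value. In the Boolean parts they are at most $1$. The entries of $B\psi_\gamma$ and $B^T\psi_\gamma$ are at most $n\mu$. Every real value passed through a network, and every $p_k$ and $q_k$, is a sum of at most $n$ such entries. Hence the factors in (a) and (d) are at most $2n^2\mu$. The factors multiplied by entries of $\chi_\gamma$ are at most $n^2\mu^2+n^3\mu^2$, and those multiplied by $e_{ij}$ are at most $n^2\mu^2$. ■

Let $\mathcal P(A,B)$ be the polyhedron defined by the linear system of this program, with $M=2n^3\mu^2$, together with the equation $z_0=1$. We write its points as $(\xi,y,z)$, where $y$ collects all remaining variables. Our first linearization is

$$
NL1(A,B)=\min\big\{z:\ (\xi,y,z)\in\mathcal P(A,B),\ \xi\text{ binary}\big\}. \tag{4.3}
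$$

The second one retains the assignment variables and treats $\xi$ as continuous. Let $\mathrm{bit}_t(j)$ be the $t$-th binary digit of $j$, and set

$$
\begin{aligned}
NL2(A,B)=\min\quad&z\\
s.t.\quad&(\xi,y,z)\in\mathcal P(A,B),\\
&\xi_{it}=\sum_j\mathrm{bit}_t(j-1)\,x_{ij}\quad\text{for all }i,t,\\
&X\in\Pi_n .
\end{aligned}\tag{4.4}
$$

**Theorem 4.1.** *Fix $\varepsilon>0$ and take $\alpha=\varepsilon/2$. Let $A$ and $B$ be arbitrary real $n\times n$ matrices. In each of (4.3) and (4.4), the feasible points correspond bijectively to the matrices $X\in\Pi_n$, and the point corresponding to $X$ has $z=f(X)$. In particular,*

$$
QAP(A,B)=NL1(A,B)=NL2(A,B).
$$

*Moreover:*

1. *Program (4.3) has $n\lceil\log_2n\rceil$ binary variables and $O(n^{2-\delta+\varepsilon})$ continuous variables and constraints.*
2. *Program (4.4) adds to $X\in\Pi_n$ no integer variables and $O(n^{2-\delta+\varepsilon})$ continuous variables and constraints.*
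3. *Both programs can be constructed deterministically with a number of arithmetic operations and comparisons that is polynomial in $n$.*

*The implied constants depend only on $\varepsilon$. For $\varepsilon=0.0007$ the size bounds are $O(n^{1.897})$.*

**Proof** By Lemma 4.2 and Proposition 4.1, a 0–1 vector $\xi$ extends to a point of $\mathcal P(A,B)$ if and only if it encodes a permutation. The extension is then unique and has $z=f(X)$. In (4.4), the linking equations make $\xi$ the encoding of $X$.

Each step of the switching program contributes one variable and at most four constraints, and there are $n\lceil\log_2n\rceil$ linking equations. This gives 1 and 2. The code, the maps $h_\kappa$, the orbits, the set $S$ and the circuits can all be listed in time polynomial in $n$. The data enter only through the coefficients $a_{ik}$, $b_{jl}$, $a_{ik}b_{jl}$ and $M$. This gives 3. ■

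The linearizations of Section 2 extend to Lawler's form [17], in which arbitrary costs $q_{ijkl}$ replace $a_{ik}b_{jl}$. The next proposition shows that Theorem 4.1 cannot be extended in this way, so any subquadratic method has to use the product structure. Its proof counts transcendence degrees, as was done for polygons in [7].

**Proposition 4.2.** *For $n\ge4$ there are real costs $q_{ijkl}$ with the following property. Consider a MILP with $m_1$ variables and $m_2$ constraints, not counting constraints whose data are all rational. Suppose that each value $\sum q_{ijkl}x_{ij}x_{kl}$, $X\in\Pi_n$, is its optimal value for some fixing of the integer variables. Then $(m_1+1)(m_2+1)\ge\lfloor n/4\rfloor^4$.*

**Proof** Take disjoint sets $I_1,I_2\subseteq[n]$ of size $\lfloor n/4\rfloor$. Choose the costs $q_{ijkl}$ with $i,j\in I_1$ and $k,l\in I_2$ algebraically independent over $\mathbb Q$, and let all other costs be zero. For any such indices, some permutation maps $i$ to $j$, maps $k$ to $l$, and maps the rest of $I_1\cup I_2$ outside $I_1\cup I_2$. Its objective value is $q_{ijkl}$.

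A finite optimal value of a linear program belongs to the field generated by its data. So the field generated by the at most $(m_1+1)(m_2+1)$ irrational data of the MILP contains $\lfloor n/4\rfloor^4$ algebraically independent numbers. ■

## 5 A lower bound from the new model

We now show that the reduction in size need not weaken the lower bound. Let $\beta_{ij}$ be the value of $RAJ(A,B)$ with the extra constraint $x_{ij}=1$. Since $f(X)\ge\beta_{i\pi(i)}$ for $X\in\Pi_n$, the $n$ inequalities

$$
z\ge\sum_j\beta_{ij}x_{ij},\qquad i=1,\dots,n, \tag{5.1}
$$

remove no feasible point of (4.4). For rational data their coefficients can be computed in polynomial time. Add them to (4.4), and let $RNL(A,B)$ be the relaxation of the resulting model to $X\in D_n$.

This device is standard. The inequalities (5.1) are simple disjunctive cuts [4], and Adams, Forrester and Glover [1] already transferred the bound of a large linearization to a small one. We also need a result of Huber and Riedl [14], for which we include a short proof.

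**Lemma 5.1** ([14]). *Under Assumption 2.1, every feasible point of $RAJ(A,B)$ yields a feasible point of $RXYL(A,B)$ with the same $X$ and the same objective value.*

**Proof** Fix $(i,j)$. Let $Y$ be the matrix with entry $y_{ijkl}$ at each position $(k,l)$ with $k\ne i$ and $l\ne j$, entry $x_{ij}$ at position $(i,j)$, and zeros elsewhere. Put $y_{ij}=g_{ij}(Y)$.

All row and column sums of $Y$ equal $x_{ij}$. By Birkhoff's theorem, $Y$ is $x_{ij}$ times a convex combination of permutation matrices with a $1$ at $(i,j)$. Hence $y_{ij}\ge l_{ij}x_{ij}$.

Since $y_{ijkl}=y_{klij}\le x_{kl}$, the matrix $X-Y$ is nonnegative, and its row and column sums equal $1-x_{ij}$. Hence $g_{ij}(X)-y_{ij}\le u_{ij}(1-x_{ij})$. The objective values agree by the definition of $y_{ij}$. ■

**Theorem 5.1.** *Under Assumption 2.1,*

$$
QAP(A,B)\ge RNL(A,B)\ge RAJ(A,B)\ge RXYL(A,B)\ge GLB(A,B). \tag{5.2}
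$$

*Let $P$ be any of the last three programs. If $P<QAP(A,B)$ and all optimal solutions of $P$ have the same matrix $X$, then $RNL(A,B)>P$.*

**Proof** The first inequality follows from Theorem 4.1. By (5.1),

$$
RNL(A,B)\ge\max_i\min_j\beta_{ij}\ge RAJ(A,B). \tag{5.3}
$$

The other two follow from Lemma 5.1 and from $y_{ij}\ge l_{ij}x_{ij}$. Both of these comparisons preserve $X$.

Let $X^*$ be the unique optimal matrix of $P$, and suppose that $RNL(A,B)=P$. Then $RAJ(A,B)=P$, so every optimal solution of $RAJ(A,B)$ has $X=X^*$. By (5.3), every row $i$ has a column $j$ with $\beta_{ij}=RAJ(A,B)$, and therefore $x^*_{ij}=1$. Thus $X^*\in\Pi_n$ and $P=RAJ(A,B)=f(X^*)\ge QAP(A,B)$, a contradiction. ■

Theorem 5.1 compares optimal values. One may ask for more, namely a relaxation that is at least as tight as $RXYL$ at every fractional point. Let $\varphi(X)$ be the value of $RXYL(A,B)$ with $X\in D_n$ fixed. A count of faces, in the spirit of [11], shows that this stronger requirement rules out subquadratic size.

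**Proposition 5.1.** *Let $n$ be a multiple of $4$. There are 0–1 matrices $A,B$ with the following property. Consider a linear system in $X$, $z$ and further continuous variables, with $p$ constraints besides $X\in D_n$. Let $\rho(X)$ be the minimum of $z$ for fixed $X$. If $\rho=f$ on $\Pi_n$ and $\rho\ge\varphi$ on $D_n$, then $p\ge n^2/16$.*

**Proof** Let $h=n/2$. Put $a_{i,h+i}=1$ for $i\le h$, and $b_{j,h+l}=1$ for $j,l\le h$ with $j\ne l$. All other entries are zero. For $i,j\le h$ we have $l_{ij}=0$ and $u_{ij}=1$. For the other pairs $g_{ij}$ vanishes. If $X=\mathrm{diag}(X',X'')$ with $X',X''\in D_h$, then $g_{ij}(X)=1-x''_{ij}$ for $i,j\le h$. Therefore

$$
\varphi(X)=\sum_{i,j\le h}\max\{0,\ x'_{ij}-x''_{ij}\}.
$$

Partition an $h\times h$ array into $n^2/16$ blocks of order two. Let $F_t$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on block $t$ and zero elsewhere, and let $U$ have all entries $1/h$. For $\|\tau\|_1<1/h!$ put

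$$
X(\tau)=\mathrm{diag}\Big(U+\sum_t\tau_tF_t,\ U\Big)\in D_n .
$$

Then $\varphi(X(\tau))=2\|\tau\|_1$.

The matrix $X(0)$ is the average of the $h!$ matrices $\mathrm{diag}(Y,Y)$ with $Y\in\Pi_h$, and $f$ vanishes at all of them. For each $t$ with $\tau_t\ne0$, choose $Y,Y'\in\Pi_h$ with $Y'-Y=\mathrm{sign}(\tau_t)F_t$. Move weight $|\tau_t|$ from $\mathrm{diag}(Y,Y)$ to $\mathrm{diag}(Y',Y)$, where $f=2$. This expresses $X(\tau)$ as a convex combination of permutation matrices with mean cost $2\|\tau\|_1$. Since $\rho$ is convex and $\rho\ge\varphi$, it follows that $\rho(X(\tau))=2\|\tau\|_1$.

In each open orthant choose one such $\tau$, together with a solution of the system attaining $\rho(X(\tau))$. Suppose that two of these solutions, $w$ and $w'$ for $\tau$ and $\tau'$, make the same subset of the $p$ constraints tight. Then $w+\eta(w-w')$ is feasible for small $\eta>0$, and it has

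$$
z=2(1+\eta)\|\tau\|_1-2\eta\|\tau'\|_1 .
$$

For small $\eta$, the value of $\rho$ at its matrix is $2(1+\eta)\|\tau\|_1-2\eta\langle\mathrm{sign}(\tau),\tau'\rangle$. This is larger than $z$, because $\tau$ and $\tau'$ lie in different open orthants. The contradiction shows that the tight sets are distinct, so $2^p\ge2^{n^2/16}$. ■

## 6 Conclusions and further work

Every Koopmans–Beckmann QAP with real data has an exact linearization with $O(n^{1.897})$ variables and constraints. If the assignment variables are retained, the same number of added continuous variables and constraints suffices. For nonnegative data, $n$ further cuts give a lower bound at least as large as those of Adams and Johnson and of Xia and Yuan.

The factors hidden in our estimates are large, and we claim no computational advantage at the values of $n$ that can be solved today. We also do not claim that the exponent $2-\delta$ is optimal. It remains open to determine the best exponent, and to find a variant of (4.1) that is useful for moderate $n$.
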